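Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Convergence Proof for an Output-Space Algorithm in Linear Fractional Programming

Huang, Gao, Zhang, and Liu proposed a branch-and-bound algorithm for minimizing a sum of linear fractions on a nonempty polyhedron. We give a short, self-contained proof of its convergence theorem in the same setting: numerators are nonnegative, denominators are positive, and both are bounded on the feasible set. One substitution shows that the linear relaxation is both valid and accurate, and one chain of inequalities then gives convergence. For a tolerance $\varepsilon>0$, the algorithm returns an $\varepsilon$-optimal point within an explicit number of iterations. For $\varepsilon=0$, either it stops at a global minimizer or every accumulation point of its iterates is one.

## 1. Introduction

The problem studied here is

$$
(\mathrm{LFP})\qquad \min\ f(x)=\sum_{i=1}^p\frac{g_i(x)}{h_i(x)}\quad\text{s.t. } x\in X=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\},
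$$

where the $g_i$ and $h_i$ are affine. We write $v=\inf_X f$ and assume throughout:

**(A)** $X$ is nonempty, and on $X$ the functions $g_i,h_i$ are bounded, with $g_i\ge0$ and $h_i>0$.

This is the setting of Huang et al. [1], where boundedness is implicit in the construction of the initial rectangle. The set $X$ itself may be unbounded.

For $p=1$, Charnes and Cooper [2] reduced (LFP) to linear programming. For several ratios, branch-and-bound methods include those of Jiao and Liu [3] and Jiao and Shang [4]. Underestimators built from products of bound constraints go back to McCormick [5], and were developed for ratios by Quesada and Grossmann [6] and Zamora and Grossmann [7]. Huang et al. [1] use two affine underestimators for each ratio and subdivide only the ranges of the denominators. Their main result [1, Theorem 3] says that the algorithm either stops with a value that is optimal up to the tolerance, or generates a feasible sequence whose accumulation points are global minimizers.

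The principle that shrinking cells and accurate bounds force convergence is classical; see Horst and Tuy [8] and Schöbel and Scholz [9]. Boyd et al. [10] prove it by controlling the volumes and aspect ratios of rectangles. For a related multiplicative problem, Zhang [11, Theorems 4.1 and 4.2] bounds the optimality gap by the size of the selected simplex and then compares volumes. Kearfott [12] showed that longest-edge bisection shrinks simplices geometrically with depth. We use this classical principle and the idea of measuring by depth, and claim neither as new.

Our contribution is a shorter proof for the unchanged algorithm of [1]. The only earlier proof we know for this algorithm is the original one. It needs three separate estimates for the relaxation [1, (8)–(10)], and the general convergence results leave such estimates to be supplied. We replace all three by the substitution $w=\alpha\beta/z$, where $[\alpha,\beta]$ is the range of a denominator $z$. After this substitution, the sign and size of both errors can be read off directly. The rest of the proof needs no limit of rectangles, nested subsequence, monotonicity of lower bounds, or volume estimate. It also accounts for the fact that pruning with a positive tolerance can discard every minimizer.

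Section 2 sets up the output space. Section 3 describes the algorithm and proves the theorem. Section 4 works through a small example, and Section 5 concludes.

## 2. Equivalent Problem in the Output Space

The only outside fact we use is that an affine function bounded below on a nonempty polyhedron attains its minimum there. By (A), we may therefore write

$$
g_i(X)=[l_i,u_i],\qquad h_i(X)=[\alpha_i^0,\beta_i^0],\qquad l_i\ge0,\quad \alpha_i^0>0.
$$

The equivalent problem in [1] introduces variables $y_i=g_i(x)$ and $z_i=h_i(x)$. Since $x$ determines them, we treat them as abbreviations. The intervals $[l_i,u_i]$ never change, so we record a rectangle by its denominator intervals alone:

$$
R=\prod_{i=1}^p[\alpha_i,\beta_i]\ \subseteq\ R^0=\prod_{i=1}^p[\alpha_i^0,\beta_i^0].
$$

With $h=(h_1,\dots,h_p)$, put

$$
X(R)=\{x\in X:h(x)\in R\},\qquad \sigma(R)=\sum_{i=1}^p(\beta_i-\alpha_i).
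$$

In particular, $X(R^0)=X$.

## 3. Branch-and-Bound Algorithm

### 3.1. Bounding

For $0\le l\le u$, $0<\alpha\le\beta$, and $s=\sqrt{\alpha\beta}$, define

$$
\phi^1(y,z)=\frac{\alpha y-lz+(2s-\alpha)l}{\alpha\beta},\qquad
\phi^2(y,z)=\frac{(2s-\alpha)y-uz+\alpha u}{\alpha\beta}. \tag{1}
$$

These are the functions in [1, (6)], because $(2\beta-s)/(\beta s)=(2s-\alpha)/(\alpha\beta)$.

**Theorem 1.** *If $0\le l\le y\le u$ and $0<\alpha\le z\le\beta$, then*

$$
0\le \frac yz-\phi^j(y,z)\le\frac{u(\beta-\alpha)}{\alpha\beta},\qquad j=1,2.
$$

*Proof.* Put $w=\alpha\beta/z\in[\alpha,\beta]$ and $q=z+w-2s=(\sqrt z-\sqrt w)^2$. Since $\alpha\beta y/z=yw$, formula (1) gives

$$
\begin{aligned}
\alpha\beta\,(y/z-\phi^1)&=l\,q+(y-l)(w-\alpha),\\
\alpha\beta\,(y/z-\phi^2)&=y\,q+(u-y)(z-\alpha).
\end{aligned} \tag{2}
$$

As $0\le q\le|z-w|$, the numbers $q$, $w-\alpha$, and $z-\alpha$ all lie in $[0,\beta-\alpha]$. In each line of (2), their coefficients are nonnegative and sum to at most $u$. □

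In other notation, the second identity in (2) is the starting line of [1, (10)], and the last term of the first identity occurs in [1, (8)]. The substitution puts both errors in a common form, so the chains of estimates used there are unnecessary.

For a rectangle $R$, let $\phi_i^1,\phi_i^2$ be the functions (1) formed from $l_i,u_i,\alpha_i,\beta_i$, and set

$$
F_R(x)=\sum_{i=1}^p\max_{j=1,2}\phi_i^j\bigl(g_i(x),h_i(x)\bigr),\qquad L(R)=\inf_{x\in X(R)}F_R(x).
$$

Summing Theorem 1 over $i$ gives, with $K=\max_i u_i/(\alpha_i^0)^2$,

$$
F_R(x)\le f(x)\le F_R(x)+K\sigma(R),\qquad x\in X(R). \tag{3}
$$

The number $L(R)$ is the value of the linear program [1, (15)]: minimize $\sum_i r_i$ subject to $x\in X(R)$ and $r_i\ge\phi_i^j(g_i(x),h_i(x))$ for all $i,j$. This program is bounded below by (3), since $f\ge0$. If it is feasible, let $x_R$ be the minimizer returned by the solver. Otherwise $L(R)=+\infty$.

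### 3.2. Branching

A rectangle $R$ is split into two children by bisecting a longest interval $[\alpha_i,\beta_i]$. That interval has length at least $\sigma(R)/p$, so passing to a child reduces $\sigma$ by at least $\sigma(R)/(2p)$. Let $d(R)$ be the depth of $R$ in the resulting binary tree, with $d(R^0)=0$. Then

$$
K\sigma(R)\le C\theta^{d(R)},\qquad\text{where } C=K\sigma(R^0),\quad \theta=1-\frac1{2p}. \tag{4}
$$

### 3.3. Pruning

A new child $S$ is discarded if $L(S)\ge U-\varepsilon$, where $U$ is the objective value of the current best point and $\varepsilon$ is the tolerance. In particular, infeasible children are discarded. The tolerance in [1] lies in $(0,1)$, and we allow any $\varepsilon\ge0$.

### 3.4. Output-Space Branch-and-Bound Algorithm

In our notation, the algorithm of [1] is as follows. Ties may be broken arbitrarily.

*Step 0 (initialization).* Set $\Xi=\{R^0\}$, $x^1=x_{R^0}$, $U^1=f(x^1)$, $L^1=L(R^0)$, and $k=1$.

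*Step 1 (termination).* If $U^k-L^k\le\varepsilon$, stop and return $x^k$.

*Step 2 (branching).* Remove from $\Xi$ a rectangle $R^k$ with $L(R^k)=L^k$, and split it.

*Step 3 (pruning).* Discard each child $S$ with $L(S)\ge U^k-\varepsilon$, and insert the other children into $\Xi$.

*Step 4 (bounding).* Among $x^k$ and the points $x_S$ of the children just inserted, let $x^{k+1}$ have the least value of $f$, and put $U^{k+1}=f(x^{k+1})$. Put $L^{k+1}=\min_{S\in\Xi}L(S)$, or $L^{k+1}=U^{k+1}$ if $\Xi$ is empty. Increase $k$ by one and return to Step 1.

Step 2 is well defined, because an empty list $\Xi$ triggers termination. Every $x^k$ lies in $X$, and $U^k$ is nonincreasing.

### 3.5. Convergence of the Algorithm

Parts (i) and (ii) below contain [1, Theorem 3]. Part (iii) comes from the same argument.

**Theorem 2.** *Assume (A), and let $\varepsilon\ge0$.*

*(i) If the algorithm stops at iteration $k$, then $v\le f(x^k)\le v+\varepsilon$.*

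*(ii) If it never stops, then $L^k$, $f(x^k)$, and $f(x_{R^k})$ tend to $v$. Every accumulation point of $\{x^k\}$ or of $\{x_{R^k}\}$ is a global minimizer of (LFP).*

*(iii) If $\varepsilon>0$, it stops at an iteration $k\le2^D$, where $D$ is the least nonnegative integer with $C\theta^D\le\varepsilon$.*

*Proof.* At the start of iteration $k$, the rectangles in $\Xi$ and those already discarded cover $R^0$. Thus each $x\in X$ lies in $X(S)$ for one such rectangle $S$, and $f(x)\ge L(S)$ by (3). If $S\in\Xi$, then $L(S)\ge L^k$. If $S$ was discarded at iteration $t<k$, then $L(S)\ge U^t-\varepsilon\ge U^k-\varepsilon$. Hence

$$
\min\{L^k,\ U^k-\varepsilon\}\le v. \tag{5}
$$

If the algorithm stops at iteration $k$, this minimum is $U^k-\varepsilon$, which proves (i).

Otherwise the minimum is $L^k$. The point $x_{R^k}$ was a candidate for the best point when $R^k$ entered $\Xi$, so $U^k\le f(x_{R^k})$. Since $F_{R^k}(x_{R^k})=L^k$, (3) and (4) now give

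$$
L^k\le v\le U^k=f(x^k)\le f(x_{R^k})\le L^k+C\theta^{d(R^k)}. \tag{6}
$$

No node of the binary tree is split twice. Therefore, for each $N$, at most $2^N-1$ iterations split a node of depth less than $N$.

In an infinite run it follows that $d(R^k)\to\infty$, so all terms of (6) tend to $v$. As $X$ is closed and $f$ is continuous on $X$, this proves (ii).

If $\varepsilon>0$, every iteration that does not stop has $\varepsilon<U^k-L^k\le C\theta^{d(R^k)}$ by (6), and hence $d(R^k)<D$. There are at most $2^D-1$ such iterations, which proves (iii). □

## 4. Numerical Example

The following example can be checked by hand. It is not needed for the proof, but it explains the form of Theorem 2.

*Problem 1.* Minimize $f(x)=1/x+x/2$ over $X=[1,4]$, with $(g_1,h_1)=(1,x)$ and $(g_2,h_2)=(x,2)$.

The unique minimizer is $\sqrt2$, and $v=\sqrt2$. On $R=[\alpha,\beta]\times\{2\}$, formula (1) gives

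$$
F_R(x)=\frac2{\sqrt{\alpha\beta}}+\Bigl(\frac12-\frac1{\alpha\beta}\Bigr)x .
$$

At the root this is $1+x/4$, so $x^1=1$, $L^1=5/4$, and $U^1=3/2$.

First take $\varepsilon=1/5$. The root is split at $5/2$, and its children have bounds $4/\sqrt{10}+1/10$ and $2/\sqrt{10}+1$. Both exceed $U^1-\varepsilon=13/10$, so both children are discarded. The algorithm stops with $L^2=U^2=3/2>v$.

Optimality at termination in [1, Theorem 3] must therefore mean $\varepsilon$-optimality, as it does in [1, (22)]. The run also shows that the inequality $L^k\le v$, used in [1, (21)], can fail at termination. Inequality (5) takes its place.

Now take $\varepsilon=0$, with a solver that returns an endpoint of $[\alpha,\beta]$. Every $x^k$ is rational and hence not optimal, so by Theorem 2(i) the algorithm never stops. By Theorem 2(ii), $x^k\to\sqrt2$. Thus infinite runs do occur at zero tolerance.

## 5. Concluding Remarks

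Under (A), the convergence theorem of [1] follows from the identities (2), the covering inequality (5), and a count of the nodes of a binary tree. The same argument shows that infinite runs are impossible at positive tolerance. The iteration bound in Theorem 2(iii) is a by-product of the proof, and we have not tried to make it sharp.
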